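# MINSUM, MINMAX AND A COMMON TARGET: TWO SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

For finitely many continuous objectives on a nonempty compact set, Carrizosa and Romero-Morales (2001) showed that minimizing the positively weighted excess over a common target yields both the minsum and the minmax problems. We derive their result from one observation: the excess vanishes exactly where all the goals are met. We also give a short proof of their finite dominating set for an obnoxious facility in a compact polygonal region of the Euclidean plane. This second proof uses only the triangle inequality and elementary geometry, and it holds for every value of the target.

## 1. INTRODUCTION

Consider continuous real functions $f_1,\dots,f_n$, to be minimized over a nonempty compact set $S\subset\mathbb R^m$, and strictly positive weights $\omega_1,\dots,\omega_n$ with sum one. The *minsum* problem is

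$$\min_{x\in S}\ \sum_{j=1}^n\omega_jf_j(x), \tag{1}$$

and the *minmax* problem is

$$\min_{x\in S}\ \max_{j=1,\dots,n}f_j(x). \tag{2}$$

Carrizosa and Romero-Morales (2001), hereafter CRM, link the two by setting the same goal $f_j(x)\leqslant z$ for every objective. This leads to the problem

$$\min_{x\in S}\ F_z(x),\qquad F_z(x):=\sum_{j=1}^n\omega_j\max(f_j(x),z). \tag*{$P(z)$}$$

Their main result (CRM, Proposition 2.1) says that suitable targets $z$ give back (1) and (2). Their longest proof concerns an application (CRM, Proposition 4.2). It provides a finite dominating set, that is, a finite set containing an optimal solution, for a location model that they attribute to Erkut and Neuman (1989). We prove both statements at full strength, and neither proof relies on a cited result. We know of no earlier proofs other than those of CRM.

The ideas involved are not new in themselves. That zero total deviation means that all goals are met is basic to Goal Programming (e.g., Romero 1991). In the location problem, the use of convexity along an edge comes from CRM. Moving a solution in two opposite directions is the textbook argument for vertex optimality in linear programming, and taking a farthest point is a standard way to find an extreme point. Replacing the exterior of a convex set by a tangent halfplane is familiar from reverse convex programming (see Hillestad and Jacobsen 1980). Our contribution is to arrange these devices so that most of the original steps become unnecessary.

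The main result is proved in §2 and the location result in §3. Some conclusions are given in §4.

## 2. THE PARAMETRIC PROBLEM

Write

$$z_{\min\min}=\min_{x\in S}\min_j f_j(x),\qquad z_{\min\max}=\min_{x\in S}\max_j f_j(x).$$

Both values are attained, by compactness and continuity. The points that meet all the goals form the set

$$L(z)=\{x\in S:\ f_j(x)\leqslant z\ \text{ for all } j\}.$$

By definition, $L(z_{\min\max})$ is the nonempty set of optimal solutions of (2).

**Proposition 2.1** (CRM, Proposition 2.1).

1. *If $z\leqslant z_{\min\min}$, then $P(z)$ and (1) have the same optimal solutions.*
2. *$P(z_{\min\max})$ and (2) have the same optimal solutions.*
3. *If $z\geqslant z_{\min\max}$, then every optimal solution of $P(z_{\min\max})$ is optimal for $P(z)$.*

**Proof.** If $z\leqslant z_{\min\min}$, then $\max(f_j,z)=f_j$ on $S$ for all $j$, which gives part 1. For any $z$, the function

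$$F_z(x)-z=\sum_{j=1}^n\omega_j\max(f_j(x)-z,0)$$

is nonnegative and vanishes exactly on $L(z)$. Hence $L(z)$ is the optimal set of $P(z)$ whenever it is nonempty. Since $L(z)\supseteq L(z_{\min\max})\neq\emptyset$ for $z\geqslant z_{\min\max}$, parts 2 and 3 follow. □

CRM use the same bound $F_z\geqslant z$, in three separate chains of inequalities: one for each inclusion in part 2 and one for part 3. Identifying its equality case replaces all three. It also gives the whole optimal set in part 3, namely $L(z)$.

## 3. APPLICATION TO AN OBNOXIOUS FACILITY

Now let $S\subset\mathbb R^2$ be a nonempty compact region whose boundary consists of finitely many closed segments, its *edges*. Their endpoints are the *vertices* of $S$. The region need not be convex or connected.

Let $A\subset\mathbb R^2$ be a finite set of population centers with weights $\omega_a>0$, which need not sum to one. Put $d_a(x)=\|x-a\|$, where the norm is Euclidean. With the costs $K-d_a(x)$, for a constant $K$, problem $P(z)$ reads

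$$\min_{x\in S}\ \sum_{a\in A}\omega_a\max(K-d_a(x),z). \tag{3}$$

Set $r=K-z$. Since $\max(K-d,z)=K-\min(d,r)$, problem (3) has the same optimal solutions as

$$\max_{x\in S}\ G(x),\qquad G(x):=\sum_{a\in A}\omega_a\min(d_a(x),r). \tag{4}$$

For each $a\in A$, consider the circle $C_a=\{x: d_a(x)=r\}$, which is a point if $r=0$ and is empty if $r<0$. Let $D_z$ consist of the points of $S$ that

- are vertices of $S$, or
- lie on an edge of $S$ and on some circle $C_a$, or
- lie on two circles $C_a$, $C_c$ with $a\neq c$.

The set $D_z$ is finite, because a circle meets a segment, or a circle with another center, in at most two points. CRM state the following result for $z\leqslant z_{\min\max}$, a restriction that we do not need.

**Proposition 3.1.** *For every $z\in\mathbb R$, the set $D_z$ contains an optimal solution of (3).*

**Proof.** The optimal solutions of (4) form a nonempty compact set. Let $x$ be one of largest norm, and suppose that $x\notin D_z$.

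Then either $x$ is in the relative interior of an edge and on no circle, or $x$ is interior to $S$ and on at most one circle. Take a vector $h\neq0$ along the edge in the first case. In the second, take it orthogonal to $x-a$ if $x\in C_a$, and arbitrary if $x$ is on no circle. Choose $h$ so short that $x\pm h\in S$ and $\|h\|\leqslant|d_a(x)-r|$ whenever $d_a(x)\neq r$. We claim that, for every $a\in A$,

$$\min(d_a(x+h),r)+\min(d_a(x-h),r)\geqslant2\min(d_a(x),r). \tag{5}$$

If $d_a(x)<r$, then $d_a(x\pm h)\leqslant r$, and (5) is the triangle inequality. If $d_a(x)\geqslant r$, then $d_a(x\pm h)\geqslant r$, by the bound on $\|h\|$ when $d_a(x)>r$ and by orthogonality when $d_a(x)=r$. Both sides of (5) are then $2r$.

Summing (5) with the weights $\omega_a$ gives $G(x+h)+G(x-h)\geqslant2G(x)$, so $x+h$ and $x-h$ are both optimal. But

$$\|x+h\|^2+\|x-h\|^2=2\|x\|^2+2\|h\|^2,$$

so one of them has larger norm than $x$, a contradiction. □

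The proof in CRM starts from an arbitrary optimal solution and builds a nonconvex cell around it. Boundary points are moved to the end of an interval. Interior points outside $D_z$ are excluded by two further arguments:

- For $z=z_{\min\max}$, it invokes Proposition 2.1 and a known characterization of maxmin locations.
- For $z<z_{\min\max}$, it shows that some center is closer than $r$ and surrounds the solution with a triangle. It then uses the fact that a positive combination of Euclidean distances cannot be constant on an open set.

These two arguments aim at more than the statement requires, since they exclude every such interior solution. By selecting one solution in advance, we need only the weak inequality (5), and it covers boundary points, interior points and all targets together.

**Example 3.2.** For arbitrary targets, some selection among the optimal solutions is unavoidable. Take $S=[-1,1]^2$, $A=\{(0,0)\}$ and $r=1$, so that $z=K-1>K-\sqrt2=z_{\min\max}$. Every point of $S$ outside the open unit disc is optimal, whereas $D_z$ consists only of the four vertices and the four midpoints of the edges. The optimal solutions of largest norm are the vertices.

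## 4. CONCLUSIONS

The passage from minsum to minmax in $P(z)$ rests on two facts. A target at or below $z_{\min\min}$ leaves the objectives unchanged, and an attainable target makes the optimal solutions exactly the points that attain it. In the planar Euclidean location model, an optimal solution outside $D_z$ is always the midpoint of two other optimal solutions. An optimal solution of largest norm therefore belongs to $D_z$, whatever the target.
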